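# The tails of the Bayesian exponentially tilted empirical likelihood under unequal probability sampling

Claude

*Autonomous unpublished manuscript*

## Summary

Under regularity conditions, credible sets from the Bayesian exponentially tilted empirical likelihood have approximately nominal coverage at a fixed credibility. We determine how far this extends to a small nominal error $\alpha$. Our main results concern a scalar weighted mean whose weighted residual has finite variance, with weights bounded by a multiple of one plus the absolute weighted residual. We prove that both one-sided credible bounds have error at most $\alpha^{1-o(1)}$, for all $\alpha\to0$ with $\log(1/\alpha)=o(n)$, if and only if the weighted residual has an exponential moment. Under regularly varying tails of index greater than two we find the exact asymptotic error, which is $\alpha$ plus a term that decays only like a power of $\log(1/\alpha)$. With finite variance alone the best guarantee at these levels is $o\{1/\log^2(1/\alpha)\}$, whereas the ordinary empirical likelihood posterior retains the bound $\alpha^{1-o(1)}$. We also show that the exponent $n^{1/2}$ in the separation theorem of Yiu, Goudie and Tom cannot be increased by any prescribed diverging factor. A lower bound for highest posterior density regions extends the coverage failure to smooth vector estimating equations, including a doubly robust example with unbounded weights and correct working models.

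**Keywords:** Bernstein–von Mises theorem; Coverage; Exponentially tilted empirical likelihood; Inverse probability weighting; Moderate deviation; Regular variation.

## 1 Introduction

Suppose that a population mean is estimated by inverse probability weighting, and that uncertainty is to be reported through a posterior distribution. Yiu et al. (2020) proposed inserting the weighted estimating equation into the Bayesian exponentially tilted empirical likelihood of Schennach (2005), and gave two guarantees. Under second-moment conditions, the likelihood is at most $\exp\{-\varepsilon(n-1)^{1/2}\}$ outside a ball around the estimator. Under further conditions, including an exponential moment, the posterior is asymptotically normal, so that credibility approximates coverage.

Both guarantees leave the tails of the posterior undetermined. The first is much weaker than the decay $\exp(-\varepsilon n)$ assumed by Chib et al. (2018, 2022). The second controls only the absolute error in coverage. It does not say how often a statement given posterior probability $1-\alpha$ is false, relative to $\alpha$, when $\alpha$ is small. This matters when many bounds are reported together, and weighting makes it a practical concern because weighted observations can be very large.

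Existing coverage theory for this posterior, to our knowledge, concerns fixed levels. It includes Bernstein–von Mises theorems (Chib et al., 2018, 2022; Yiu et al., 2020; Tang & Yang, 2022) and probability matching expansions (Mukerjee, 2008). Comparisons with the ordinary empirical likelihood show differences at higher order (Jing & Wood, 1996) and an advantage for exponential tilting under misspecification (Schennach, 2007). Yiu et al. (2020, §5) anticipated that the two likelihoods would perform similarly. For ordinary sums, moderate deviations require tail conditions (Nagaev, 1979; Eichelsbacher & Löwe, 2003), which self-normalization largely removes (Shao, 1997). Empirical likelihood tests also have good large deviation properties (Kitamura, 2001). Since the exponentially tilted empirical likelihood is scale invariant, one might expect it to behave like a self-normalized statistic.

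We show that it does not. For the scalar weighted means specified in Assumption 1 below, an exponential moment is necessary and sufficient for credible bounds to be valid, on a logarithmic scale, at all subexponential levels. If the weighted residual $X$ has variance $\sigma^2$ and a regularly varying tail of index $k>2$, with a nonnegligible upper part, then the lower credible bound fails with probability asymptotic to

$$\alpha+c_k\,n\,\mathrm{pr}\{X>\sigma n^{1/2}\log(1/\alpha)\},$$

provided that $\alpha\le1/4$ and $\log\log(1/\alpha)=o(n)$. The constant $c_k$ is explicit and is the same for every continuous prior density that is positive at the truth. The second term is caused by exponential tilting: the empirical likelihood posterior of Lazar (2003) needs only a finite variance for logarithmic validity.

We also evaluate the likelihood at a fixed false value under polynomial tails, and deduce that the exponent $n^{1/2}$ is optimal. The closest earlier result is Theorem 3.4 of Ghosh & Chaudhuri (2019). They obtained the analogous formula for the ordinary empirical likelihood when the sample maximum is asymptotic to a deterministic sequence, a condition that excludes regularly varying tails. None of our results contradicts the theorems of Yiu et al. (2020). Proofs are in the Supplementary Material, which follows §3.

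## 2 Results

### 2.1 Exponentially tilted empirical likelihood

Let $D_1,\dots,D_n$ be independent copies of $D$, let $E\{g(D,\theta_0)\}=0$, and write $g_i(\theta)=g(D_i,\theta)$. The exponentially tilted empirical likelihood is

$$L_n(\theta)=\prod_{i=1}^n np_i(\theta),$$

where $p_1(\theta),\dots,p_n(\theta)$ maximize entropy among probability vectors satisfying $\sum_i p_ig_i(\theta)=0$. It is zero if there is no such vector. It never exceeds one, and equals one at a root $\hat\theta_n$ of $\sum_i g_i(\theta)$.

Until §2.4 the parameter is scalar and

$$g(D,\theta)=X-(\theta-\theta_0)w,$$

where $X$ and $w$ are functions of $D$.

**Assumption 1.**

(i) The parameter space $\Theta$ is a compact interval with $\theta_0$ in its interior.

(ii) We have $E(X)=0$, $0<\sigma^2=E(X^2)<\infty$ and $E(w)=1$.

(iii) For some constant $K_0$, $0\le w\le K_0(1+|X|)$.

For an outcome $Y$, selection indicator $R$ and selection probability $\pi$, the Hájek estimator has $w=R/\pi$ and $X=w(Y-\theta_0)$. Part (iii) then holds if $\pi$ is bounded away from zero. It also holds for arbitrary $\pi>0$ if $Y$ is binary and nondegenerate. The Horvitz–Thompson estimator has $w=1$.

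**Theorem 1.** *Suppose that Assumption 1 holds. Fix $\theta>\theta_0$ in $\Theta$ and let $G_n=\max_i g_i(\theta)$. Suppose that, for some $k\ge2$, $E|X|^q<\infty$ for all $0<q<k$, and that $\log G_n/\log n\to1/k$ in probability along a sequence of sample sizes. Then, along that sequence,*

$$-\log L_n(\theta)=\{1+o_p(1)\}\frac{n(\theta-\theta_0)}{G_n}.$$

The likelihood at a false value is thus governed by the largest observation, and equals $\exp\{-n^{1-1/k+o_p(1)}\}$. In particular, the exponential separation condition of Chib et al. (2018) fails.

### 2.2 Bayesian exponentially tilted empirical likelihood

**Assumption 2.** The prior has a density $p(\theta)$ that is continuous on $\Theta$ and positive at $\theta_0$.

The posterior density is proportional to $L_n(\theta)p(\theta)$. If this has integral zero, we take the posterior to be the prior. Let $U_n$ be the posterior probability that $\theta\le\theta_0$, and define

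$$e_n(\alpha)=\mathrm{pr}(U_n\le\alpha),\qquad \bar e_n(\alpha)=\max\{\mathrm{pr}(U_n\le\alpha),\ \mathrm{pr}(1-U_n\le\alpha)\}.$$

Thus $e_n(\alpha)$ is the probability that the false statement $\theta>\theta_0$ receives credibility at least $1-\alpha$, which is the error of the lower credible bound. Results for upper bounds follow by reflecting $\theta$ about $\theta_0$ and replacing $X$ by $-X$. Call a sequence $\alpha_n$ *moderate* if $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

(i) *If $E\{\exp(s|X|)\}<\infty$ for some $s>0$, then $\bar e_n(\alpha_n)\le\alpha_n^{1-o(1)}$ for every moderate sequence.*

(ii) *Otherwise, there is a moderate sequence such that $\bar e_n(\alpha_n)\ge\alpha_n^{o(1)}$ along a subsequence.*

For these estimating functions, the condition in (i) is equivalent to Assumption 4 of Yiu et al. (2020), read with a neighbourhood that does not depend on the observation. That assumption therefore marks the exact boundary for logarithmic validity at all moderate levels. The next result gives the size of the error under polynomial tails.

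**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $H(x)=\mathrm{pr}(|X|>x)$ is regularly varying with index $-k$ for some $k>2$, and that $\mathrm{pr}(X>x)/H(x)\to\tau>0$. If $\alpha_n\le1/4$ and $\log\log(1/\alpha_n)=o(n)$, then*

$$e_n(\alpha_n)=\{1+o(1)\}\left[\alpha_n+c_k\,n\,\mathrm{pr}\{X>\sigma n^{1/2}\log(1/\alpha_n)\}\right],\tag{1}$$

*where $c_k=E\{\max(Z,0)^k\}$ and $Z$ is standard normal.*

The form of (1) parallels the normal-plus-one-jump approximation for sums (Nagaev, 1979), and $c_k$ arises as in the product lemma of Breiman (1965). Informally, exponential tilting can discount one large observation $X_n$ only by giving it probability of order $n^{-1}\exp(-aX_n)$. The multiplier $a$ is determined by the other observations, and is about $Z/(\sigma n^{1/2})$ when their standardized sum $Z$ is positive. The loglikelihood of every $\theta\le\theta_0$ is then charged an amount linear in $X_n$.

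At a fixed level the second term in (1) vanishes, but it limits simultaneous inference. In the setting of Theorem 3, suppose that $H(x)$ is asymptotic to a multiple of $x^{-k}$. Compute lower bounds from $K$ independent datasets at the Bonferroni level $\alpha/K$, where $\alpha$ is fixed, $K\to\infty$ and $K\le e^n$. The probability of at least one error is $1-\{1-e_n(\alpha/K)\}^K$. By (1), it tends to $1-e^{-\alpha}$ or to one according as

$$\frac{K}{n^{k/2-1}(\log n)^k}\to0\quad\text{or}\quad\infty.$$

The ordinary empirical likelihood does not incur the linear charge.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and replace $L_n$ by the empirical likelihood, which maximizes $\prod_i np_i$ under the same constraints. Then $\bar e_n(\alpha_n)\le\alpha_n^{1-o(1)}$ for every moderate sequence.*

For example, if $k=3$ and $\alpha_n=n^{-5}$, the lower bound has error at most $n^{-5+o(1)}$ with the empirical likelihood, but $n^{-1/2+o(1)}$ with exponential tilting.

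### 2.3 Design setting

We now find the best guarantees available under finite variance alone. The extremal cases occur for the Hájek estimator in simple designs.

*Example 1.* Choose $x_j\ge2$ and $f_j>0$ with $\sum_j f_jx_j^2\le1/8$, and let $\Theta=[0,1]$.

(a) Every unit is selected with probability $1/2$, independently of $Y$. The outcome is $x_j$ with probability $2f_j$, and zero otherwise.

(b) Stratum $j$ has population share $f_jx_j$, outcome one and selection probability $1/x_j$. The remaining units have outcome zero and selection probability $1/2$.

Both designs satisfy Assumption 1, with $0<\theta_0\le1/8$, and in both

$$\mathrm{pr}\{g(D,\theta)\ge x_j/2\}\ge f_j\qquad(0\le\theta\le1/2).\tag{2}$$

They also satisfy Assumption 1 of Yiu et al. (2020), with existence of a unique estimator understood to hold with probability tending to one, as it must be when the sample can be empty.

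**Theorem 4.** *Let $\alpha_n\to0$ with $\log\log(1/\alpha_n)=o(n)$.*

(i) *Under Assumptions 1 and 2, $\bar e_n(\alpha_n)=o\{1/\log^2(1/\alpha_n)\}$.*

(ii) *For every positive sequence $\varepsilon_n\to0$ there is a design of each type in Example 1 such that, for every prior satisfying Assumption 2, $e_n(\alpha_n)\ge\varepsilon_n/\log^2(1/\alpha_n)$ for infinitely many $n$.*

(iii) *For every sequence $\omega_n\to\infty$ there is a design of each type such that, with probability tending to one along a subsequence,*

$$\sup_{|\theta-\hat\theta_n|\ge1/4}\frac{L_n(\theta)}{L_n(\hat\theta_n)}\ge\exp(-\omega_nn^{1/2}).$$

Part (iii) shows that the exponent in Theorem 1 of Yiu et al. (2020) is optimal. This remains so if one adds either a positivity assumption or the assumption that the outcome is binary.

### 2.4 Observational setting

Doubly robust estimation stacks several equations, so we now let $g$ and $\theta$ have any fixed dimension $m$. The following conditions are implied by Assumption 1 of Yiu et al. (2020).

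**Assumption 3.** The set $\Theta\subset\mathbb R^m$ is compact, and $g(D,\theta_0)$ has mean zero and a finite nonsingular variance $\Omega$. On a closed ball $\Theta'\subset\Theta$ centred at $\theta_0$, $g$ is continuously differentiable in $\theta$, and $F(D)=\sup_{\Theta'}(\|g\|+\|\partial_\theta g\|)$ is integrable. The matrix $\Gamma=E\{\partial_\theta g(D,\theta_0)\}$ is invertible.

Let $\mathcal C_n(\alpha)$ be the highest posterior density region. It consists of those $\theta$ for which the set $\{\theta':L_n(\theta')p(\theta')\le L_n(\theta)p(\theta)\}$ has posterior probability greater than $\alpha$.

**Theorem 5.** *Suppose that Assumptions 2 and 3 hold. There is $c>0$ such that, if $\alpha_n\le1/n$ and $r_n=o(n)$, then for all large $n$*

$$\mathrm{pr}\{\theta_0\notin\mathcal C_n(\alpha_n)\}\ge c\,n\,\mathrm{pr}\{\|g(D,\theta_0)\|\ge n^{1/2}\log(1/\alpha_n),\ F(D)\le r_n\}.$$

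*Example 2.* Let the covariate $A$ be standard exponential, let $Y=A+\epsilon$ with $\epsilon$ an independent standard normal variable, and let $\mathrm{pr}(R=1\mid A,Y)=1/(1+e^{sA})$, where $0<s<1$. Stack the augmented inverse probability weighted equation for $E(Y)$ with the scores of logistic and linear regressions on $(1,A)$. Both working models are correct. The weights are unbounded but have finite variance, and Assumption 3 holds for a small ball $\Theta'$.

Put $k=1+1/s$. The event $\{R=1,\ 2\le\epsilon\le3,\ x\le e^{sA}\le2x\}$ has probability of order $x^{-k}$. On this event $\|g(D,\theta_0)\|\ge x$, and $F(D)\le x^{1.1}$ if $\Theta'$ is small and $x$ is large. Taking $r_n=n^{11/12}$ gives, for $\exp(-n^{1/3})\le\alpha_n\le1/n$ and large $n$,

$$\mathrm{pr}\{\theta_0\notin\mathcal C_n(\alpha_n)\}\ge c\,n^{1-k/2}\{\log(1/\alpha_n)\}^{-k}.$$

## 3 Discussion

Large weighted observations distort the exponentially tilted empirical likelihood in two ways. In typical samples they leave much more likelihood at false values than a normal approximation would. In rare samples they leave far too little at the true value. Proposition 1 shows that the second effect is avoidable, which is a reason to prefer the ordinary empirical likelihood for a weighted mean when very small posterior probabilities will be interpreted.

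Our sharp results are confined to scalar affine estimating functions and to distributions that do not vary with $n$. Theorem 5 is only a lower bound and concerns joint regions. We have not determined the error of marginal credible bounds when nuisance parameters are estimated.

## Supplementary Material

### S1 Preliminary lemmas

Except in §S7, take $\theta_0=0$. Positive constants $c$ and $C$ do not depend on $n$ and may change between appearances. Write $x^\pm=\max(\pm x,0)$, $t=\log(1/\alpha_n)$, $I=[-n^{-1/2},0]$ and

$$\ell=-\log L_n,\quad S_j(\theta)=\sum_{i\le j}g_i(\theta),\quad W=\sum_{i\le n}w_i,\quad V=\Big(n+\sum_{i\le n}X_i^2\Big)^{1/2},\quad M=\max_{i\le n}|X_i|.$$

Assumption 1 gives $\sup_\Theta|g|\le C_0(1+|X|)$ for some $C_0\ge1$. Since $w\ge0$, Chernoff's inequality gives $\mathrm{pr}(\sum_{i<n}w_i<n/2)\le Ce^{-cn}$.

If the $g_i(\theta)$ take both signs, then $p_i\propto\exp(-ag_i)$, where $a=a(\theta)$ is the unique zero of the decreasing function $b\mapsto\sum_i g_ie^{-bg_i}$. If some $g_i$ is positive and none is negative, then $L_n=0$.

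**Lemma 1.** *Fix $\theta$ and let $\chi(x)=1-(1+x)e^{-x}\ge0$.*

(a) *If $1+bg_i>0$ for all $i$, then $\ell\ge\sum_i\log(1+bg_i)$.*

(b) *If the $g_i$ take both signs, then*

$$\ell\le\sum_i(e^{-ag_i}-1+ag_i)=aS_n-\sum_i\chi(ag_i)\le aS_n.$$

(c) *If $S_{n-1}S_n<0$, then $L_n\ge|S_{n-1}|/|g_n|$.*

*Proof.* Part (a) is the usual dual bound (Owen, 2001): the numbers $np_i(1+bg_i)$ have mean one, so their product is at most one. For (b), apply $\log x\le x-1$ and $\sum_ig_ie^{-ag_i}=0$ to

$$\ell=aS_n+n\log\Big(n^{-1}\sum_ie^{-ag_i}\Big).\tag{S1}$$

For (c), suppose by symmetry that $S_{n-1}<0<S_n$. Then $a>0$, so $xe^{-ax}\le x$ for all $x$, and $g_ne^{-ag_n}=-\sum_{i<n}g_ie^{-ag_i}\ge|S_{n-1}|$. Hence $\ell\le aS_n\le ag_n\le\log(g_n/|S_{n-1}|)$. ∎

Since $\sum_ig_i^2\le2C_0^2V^2$, we may take $b=\mathrm{sign}(S_n)/(3C_0V)$ in (a). The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ then gives the first bound below. The second follows because $S_n(\theta)=S_n(0)-\theta W$:

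$$L_n(\theta)\le2\exp\{-c|S_n(\theta)|/V\},\qquad \int_\Theta L_n^\varepsilon\,d\theta\le\frac{CV}{\varepsilon W}\quad(0<\varepsilon\le1).\tag{S2}$$

Consequently, for an interval $J$ of length $|J|$ in a small fixed left neighbourhood of zero,

$$U_n\ge c\,|J|\,(W/V)\exp(-\sup_J\ell).\tag{S3}$$

**Lemma 2.** *Let $b>0$ and $B=\sup_\Theta|S_{n-1}|/(n-1)$. Suppose that $X_n>B$, that $\sum_{i<n}X_ie^{-bX_i}>0$, and that $bg_i(\theta)\le1$ for all $i<n$ and $\theta\in\Theta$. Then $\ell(\theta)\ge b(X_n-B)-2$ for all $\theta\le0$ in $\Theta$.*

*Proof.* For $\theta\le0$ we have $g_i\ge X_i$, and $xe^{-bx}$ increases on $x\le1/b$. Thus $\sum_ig_ie^{-bg_i}>0$, so either $L_n=0$ or $a>b$. In the latter case, drop the last exponential in (S1) and apply Jensen's inequality to the others:

$$\ell\ge a\{g_n-S_{n-1}/(n-1)\}+n\log(1-1/n)\ge b(X_n-B)-2.\qquad∎$$

Define $\psi(x)=\min(x,1)-\min(x^-,1)^2$. This function is nondecreasing and satisfies $xe^{-x}\le\psi(x)\le1$ and $|\psi(x)|\le2|x|$. Also, $x/(1+x)\le\psi(x)$ for $x>-1$.

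**Lemma 3.** *For all large $n$, all $0<b\le1$ and every value of $D_n$, the event*

$$\sum_i\psi\{bg_i(\theta)\}<0,\qquad\sum_i\psi\{-bg_i(\theta)\}<0\qquad\text{for all }\theta\in I$$

*has conditional probability at least $1-C\exp(-cnb^2)$. On this event, for all $\theta\in I$, the $g_i(\theta)$ take both signs and $|a(\theta)|<b$.*

*Proof.* By monotonicity it suffices to consider sums of $\psi(b\xi_i)$ for $\xi=X+n^{-1/2}w$ and for $\xi=-X$. In both cases $E\xi\le n^{-1/2}$, $E\xi^2\le C$ and $E\{\min(\xi^-,1)^2\}\ge2c_0>0$ for large $n$.

The probability bound is trivial if $bn^{1/2}<1/c_0$. Otherwise $E\psi(b\xi)\le bn^{-1/2}-2c_0b^2\le-c_0b^2$. Since $e^x\le1+x+x^2$ for $x\le1$, a small fixed $s>0$ gives

$$E\exp\{s\psi(b\xi)\}\le1-sc_0b^2+Cs^2b^2\le\exp(-cb^2).$$

Hence $\mathrm{pr}\{\sum_{i<n}\psi(b\xi_i)\ge-1\}\le C\exp(-cnb^2)$, and the $n$th term is at most one. The final assertion follows from $xe^{-x}\le\psi(x)$. ∎

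**Lemma 4.** *For all large $n$, all $t\ge1$ and $u\ge n^{1/2}$, and every value of $D_n$,*

$$\mathrm{pr}(U_n\le e^{-t},\ M\le u\mid D_n)\le C\exp\{-c(tn^{1/2}/u)^{1/2}\}+Ce^{-cn}.$$

*Proof.* Put $v=u/n^{1/2}$ and $r=c_1(t/v)^{1/2}$, with $c_1$ chosen below. We may assume that $r\ge1$.

At either endpoint of $I$, the variables $g_i1(|X_i|\le u)$ are bounded by $Cu$, have bounded second moments and have means $O(n^{-1/2})$. By Bernstein's inequality, their sum over $i<n$ exceeds $Cru$ in absolute value with probability at most $2e^{-cr}$. Also $E\exp\{X^21(|X|\le u)/u^2\}\le1+2\sigma^2/n$, so $\sum_{i<n}X_i^21(|X_i|\le u)$ exceeds $ru^2$ with probability at most $Ce^{-r}$.

Apply Lemma 3 with $b=\min(rn^{-1/2},1)$, and recall that $S_n$ is affine. On $\{M\le u\}$, outside an event of conditional probability at most $Ce^{-cr}+Ce^{-cn}$,

$$W\ge n/2,\qquad V\le Cru,\qquad\sup_I|S_n|\le Cru,\qquad\sup_I|a|\le rn^{-1/2}.$$

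Lemma 1(b) and (S3) now give $U_n\ge c(rv)^{-1}\exp(-Cr^2v)>\exp(-C_1r^2v)$, where $C_1$ does not depend on $c_1$. Take $c_1=C_1^{-1/2}$. ∎

By exchangeability, Lemma 4 implies that, for $u'<u$,

$$\mathrm{pr}(U_n\le e^{-t},\ u'<M\le u)\le CnH(u')\left[\exp\{-c(tn^{1/2}/u)^{1/2}\}+e^{-cn}\right],\tag{S4}$$

where $H(x)=\mathrm{pr}(|X|>x)$.

**Lemma 5.** *Fix $D_n$ at values for which $y=X_n/(\sigma n^{1/2})$ satisfies $|y|\to\infty$, and let $Z_n=S_{n-1}(0)/(\sigma n^{1/2})$. Then*

$$-|y|^{-1}\log U_n=Z_n^+1(y>0)+o_p(1).$$

*Proof.* Finite variance gives $\max_{i<n}\sup_\Theta|g_i|=o_p(n^{1/2})$ and $V/W=O_p(|y|n^{-1/2})$. Put $\theta=hn^{-1/2}$ and $b=\beta n^{-1/2}$. Uniformly for bounded $h$ and $\beta$, we have $g_n=X_n\{1+o(1)\}$, and Taylor expansion gives

$$n^{-1/2}\sum_{i<n}g_ie^{-bg_i}=\sigma Z_n-h-\sigma^2\beta+o_p(1).\tag{S5}$$

Let $h\,\mathrm{sign}(y)$ range over $[K,2K]$. For large fixed $K$, with probability arbitrarily close to one, $S_{n-1}S_n<0$ and $|S_{n-1}|\ge n^{1/2}$ throughout this interval. By Lemma 1(c), the interval contributes at least $c|y|^{-1}n^{-1/2}$ to $\int L_np$. If $y<0$ it lies to the left of zero, so (S2) gives $1/U_n=O_p(y^2)$, as required.

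Suppose that $y>0$, and fix $0<\varepsilon<1$. On $\{Z_n>\varepsilon\}$, take $\beta=(Z_n-\varepsilon)/\sigma$. By (S5) with $h=0$, Lemma 2 applies outside an event of vanishing probability, and $\inf_{\theta\le0}\ell\ge(Z_n-\varepsilon)y-O_p(1)$. Write $L_n=L_n^{1-\varepsilon}L_n^\varepsilon$. Then (S2) and the preceding lower bound on $\int L_np$ give

$$U_n\le O_p(y^2)\exp\{-(1-\varepsilon)(Z_n-\varepsilon)y\}.$$

On $\{Z_n\le\varepsilon\}$ we simply use $U_n\le1$.

For the reverse bound take $\beta=(Z_n^++2\varepsilon)/\sigma$ and $-\varepsilon\sigma\le h\le0$. The right side of (S5) is at most $-\varepsilon\sigma+o_p(1)$, while $n^{-1/2}g_ne^{-bg_n}\to0$. Since $S_n=X_n\{1+o_p(1)\}$, we have $0<a<b$ with probability tending to one. Lemma 1(b) gives $\ell\le(Z_n^++2\varepsilon)y\{1+o_p(1)\}$ uniformly on this interval, and (S3) yields

$$-\log U_n\le(Z_n^++2\varepsilon)y+o_p(y).$$

Let $\varepsilon\to0$. ∎

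The values of $D_n$ were arbitrary, so Lemma 5 holds uniformly over $|y|\ge y_n$ for any $y_n\to\infty$. If $t\to\infty$ and $X_n\ge tn^{1/2}$, the conditional probability of $U_n\le e^{-t}$ is therefore at least $\mathrm{pr}(Z>2\sigma)-o(1)$. Since $nH(tn^{1/2})\to0$, Bonferroni's inequality gives, for large $n$,

$$e_n(e^{-t})\ge c\,n\,\mathrm{pr}(X\ge tn^{1/2}).\tag{S6}$$

### S2 Proof of Theorem 1

Write $G=G_n$ and fix $0<\varepsilon<1$. We have $S_n=-n\theta\{1+o_p(1)\}$ and $\sum_ig_i^2=O_p(n)$. Take $b=-(1-\varepsilon)/G$ in Lemma 1(a). Since $\log(1+x)\ge x-C_\varepsilon x^2$ for $x\ge-(1-\varepsilon)$,

$$\ell\ge(1-\varepsilon)|S_n|/G-O_p(n/G^2).$$

For the upper bound, with probability tending to one the $g_i$ take both signs and $\lambda=-a>0$. The multiplier equation reads

$$\sum_ig_i(e^{\lambda g_i}-1)=|S_n|,\tag{S7}$$

and every summand is nonnegative. Hence $e^{\lambda G}=O_p(n/G)$ and $\lambda=O_p(G^{-1}\log n)$. We split the bound $\ell\le\sum_i(e^{\lambda g_i}-1-\lambda g_i)$ into three parts.

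Terms with $\lambda g_i\le1$ contribute at most $\lambda^2\sum_ig_i^2=o_p(n/G)$. By (S7), terms with $g_i>(1-\varepsilon)G$ contribute at most $|S_n|/\{(1-\varepsilon)G\}$.

For the remaining terms, choose $q<k$ with $q-1>(1-\varepsilon)(k-1)$. The convex function $x^{-q}e^{\lambda x}$ attains its maximum over $[1/\lambda,(1-\varepsilon)G]$ at an endpoint. As $\sum_i|g_i|^q=O_p(n)$ and $G=n^{1/k+o_p(1)}$, these terms contribute

$$O_p(n)\{\lambda^q+(n/G)^{1-\varepsilon}G^{-q}\}=o_p(n/G).$$

Let $\varepsilon\to0$. ∎

### S3 Proof of Theorem 2

*Part (i).* By symmetry it suffices to bound $e_n$. Fix $0<\varepsilon<1/2$, and choose $K$ with $E\min(X^2,K^2)>(1-\varepsilon)\sigma^2$. The function $\chi$ increases away from zero, and $\chi(x)\sim x^2/2$ as $x\to0$. Hence there is $0<b\le1$ such that

$$\chi(ax)\ge(1-\varepsilon)a^2\min(x^2,K^2)/2\qquad(|a|\le b,\ x\in\mathbb R).$$

By Assumption 1(iii), $\min(g_i^2,K^2)-\min(X_i^2,K^2)=O(n^{-1/2})$, uniformly in $\theta\in I$ and in the data. Apply Hoeffding's inequality, Lemma 3 and Lemma 1(b). Outside an event of probability at most $Ce^{-cn}$, we have $W\ge n/2$ and, on $I$,

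$$\ell\le aS_n-(1-\varepsilon)^2n\sigma^2a^2/2\le\frac{S_n^2}{2(1-\varepsilon)^2n\sigma^2}.$$

At either endpoint of $I$, $|Eg|\le n^{-1/2}$, and the exponential moment gives $\log Ee^{sg}=sEg+s^2\sigma^2\{1+o(1)\}/2$ as $s\to0$ and $n\to\infty$. Since $t\to\infty$ and $t=o(n)$, Chernoff's inequality yields

$$\mathrm{pr}\{\sup_I|S_n|>(1-2\varepsilon)\sigma(2nt)^{1/2}\}\le\exp\{-(1-2\varepsilon)^2t+o(t)\}.$$

Every moment of $V/n^{1/2}$ is bounded, by Jensen's inequality, so $\mathrm{pr}(V>n^{1/2}e^{\varepsilon t/2})\le Ce^{-t}$.

Outside all these events, $\sup_I\ell\le(1-\varepsilon)t$, and (S3) gives $U_n\ge c\exp\{-(1-\varepsilon/2)t\}>e^{-t}$ for large $n$. Let $\varepsilon\to0$.

*Part (ii).* By symmetry assume that $Ee^{sX}=\infty$ for all $s>0$. Then $\mathrm{pr}(X\ge n)=e^{-o(n)}$ along an infinite set $\mathcal N$ of integers.

For small $b>0$, let $A_b=\{C_0(1+|X|)\le1/b\}$, and let $Q$ have density proportional to $e^{2bX}1(A_b)$ with respect to the distribution of $D$. Finite variance gives $\mathrm{pr}(A_b^c)=o(b^2)$ and $E\{|X|1(A_b^c)\}=o(b)$ as $b\to0$. Taylor expansion and dominated convergence show that the normalizing constant is $1+O(b^2)$ and that

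$$E_QX=O(b),\qquad E_Qw\to1,\qquad E_Q(Xe^{-bX})=b\sigma^2\{1+o(1)\}.$$

In particular, the Kullback–Leibler divergence of $Q$ from the true distribution is at most $C_2b^2$, with $C_2$ independent of $b$.

Choose $0<\theta_1<1/8$ so small that $p$ is positive on $[0,2\theta_1]$ and $g\ge X/2$ there whenever $X\ge1$. Fix a small $b$. Let $E_n$ be the event that $D_1,\dots,D_{n-1}$ lie in $A_b$ and

$$\sum_{i<n}X_ie^{-bX_i}>0,\qquad\sup_\Theta|S_{n-1}|\le Cn,\qquad-3\theta_1n\le S_{n-1}\le-\theta_1n/2\ \text{ on }[\theta_1,2\theta_1].$$

Under sampling from $Q$, with probability tending to one, $E_n$ occurs and the loglikelihood ratio of these $n-1$ observations is at most $2C_2b^2n$. Changing measure gives $\mathrm{pr}(E_n)\ge\exp(-2C_2b^2n)/2$ for large $n$.

On $E_n\cap\{X_n\ge n\}$, Lemma 1(c) gives $L_n\ge\theta_1n/(2X_n)$ on $[\theta_1,2\theta_1]$, and Lemma 2 gives $L_n\le Ce^{-bX_n}$ for $\theta\le0$. Thus $U_n\le C(X_n/n)e^{-bX_n}\le e^{-bn/2}$ for large $n$. For all large $n\in\mathcal N$ it follows that

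$$e_n(e^{-bn/2})\ge\exp(-3C_2b^2n)=(e^{-bn/2})^{6C_2b}.$$

Take $b_j\to0$ and increasing $n_j\in\mathcal N$ for which this holds and $b_jn_j\to\infty$. Set $\alpha_{n_j}=\exp(-b_jn_j/2)$, and $\alpha_n=\exp(-n^{1/2})$ for all other $n$. ∎

### S4 Proof of Theorem 3

We use two published results. The first is Potter's bound (Bingham et al., 1987, Theorem 1.5.6): $H(x)/H(y)\le C(y/x)^{k+1}$ for $y\ge x$ and large $x$. The second follows from Feller (1943). If independent centred variables are bounded in absolute value by $\delta_n$ and their sum $T$ has unit variance, then $\mathrm{pr}(T\ge z)/\Phi(-z)\to1$ uniformly for $0\le z\le z_n$, provided that $(1+z_n)^3\delta_n\to0$. Here $\Phi$ is the standard normal distribution function.

Put

$$\Lambda=\log n,\qquad u_*=n^{1/2}\Lambda^{-10},\qquad s_n=\sigma n^{1/2}t,\qquad\Delta_n=nH(s_n).$$

Then $\Delta_n\ge cn(n^{1/2}t)^{-k-1}$. As $k>2$, there is $\kappa>0$ such that $\Delta_n\le nH(u_*)\le n^{-2\kappa}$ for large $n$.

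*Step 1: all observations are small.* Condition on $M\le u_*$, an event whose probability tends to one. The observations remain independent and identically distributed. Since $X$ has a moment of order greater than two, the conditional means of $X$, $X^2$ and $w$ are $O(n^{-1/2-c})$, $\sigma^2+O(n^{-c})$ and $1+O(n^{-c})$.

Let $T=S_n(0)/(\sigma n^{1/2})$. By Bernstein's inequality, outside an event of probability $O\{\exp(-c\Lambda^2)\}$,

$$|T|\le\Lambda,\qquad|W/n-1|\le\Lambda^{-8},\qquad\Big|n^{-1}\sum_iX_i^2-\sigma^2\Big|\le\Lambda^{-8}.\tag{S8}$$

Assume (S8), and consider $|\theta-\hat\theta_n|\le\Lambda^3n^{-1/2}$, where $\hat\theta_n=S_n(0)/W$. Then $|S_n|\le2\Lambda^3n^{1/2}$ and $\sum_ig_i^2=n\sigma^2\{1+O(\Lambda^{-8})\}$. For $|b|\le C\Lambda^3n^{-1/2}$ we have $\max_i|bg_i|=O(\Lambda^{-7})$, so

$$\sum_ig_ie^{-bg_i}=S_n-bn\sigma^2\{1+O(\Lambda^{-7})\}.$$

Thus $a=S_n\{1+O(\Lambda^{-7})\}/(n\sigma^2)$, and expanding (S1) gives

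$$\ell(\theta)=\frac{n(\theta-\hat\theta_n)^2}{2\sigma^2}+O(\Lambda^{-1}).$$

By (S2), the other values of $\theta$ contribute $O\{n^{-1/2}\exp(-c\Lambda^3)\}$ to $\int L_np$, which is $o\{n^{-1/2}\Phi(-\Lambda)\}$. Also $n^{1/2}\hat\theta_n/\sigma=T+O(\Lambda^{-7})$. Continuity of the prior therefore gives $U_n=\Phi(-T)\{1+o(1)\}$ uniformly on (S8).

Feller's result gives $\mathrm{pr}(T\ge z\mid M\le u_*)\sim\Phi(-z)$ uniformly for $0\le z\le2\Lambda$, since the errors in centring and scaling are $O(n^{-c})$. Hence

$$\mathrm{pr}(U_n\le\alpha_n,\ M\le u_*)=\alpha_n\{1+o(1)\}+O\{\exp(-c\Lambda^2)\}$$

when $\alpha_n\ge\Phi(-3\Lambda/2)$. This also holds for smaller $\alpha_n$, because then $\alpha_n=O\{\exp(-c\Lambda^2)\}$ and (S8) excludes $U_n\le\alpha_n$.

If $t\le\Lambda^3$, the remainder is $o(\Delta_n)$. If $t>\Lambda^3$, then $\alpha_n=o(\Delta_n)$, and the probability itself is $o(\Delta_n)$ by Lemma 4 with $u=n^{1/2}$ and the condition $\log t=o(n)$. In all cases,

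$$\mathrm{pr}(U_n\le\alpha_n,\ M\le u_*)=\alpha_n+o(\alpha_n+\Delta_n).\tag{S9}$$

If $t\le\kappa\Lambda$, both $\mathrm{pr}(M>u_*)$ and $\Delta_n$ are $o(\alpha_n)$, and the theorem follows. By passing to subsequences we may now assume that $t>\kappa\Lambda$.

*Step 2: the largest observation is intermediate.* By (S4) and Potter's bound,

$$\mathrm{pr}(U_n\le\alpha_n,\ u_*<M\le n^{1/2})\le C\Delta_n(t\Lambda^{10})^{k+1}\{\exp(-ct^{1/2})+e^{-cn}\}=o(\Delta_n).$$

Fix a positive integer $j_0$ and put $\eta=2^{-j_0}$. Apply (S4) with $u=2^{-j}s_n$ and $u'=u/2$, for all $j\ge j_0$ such that $u\ge n^{1/2}$. Since $2^j\le\sigma t=e^{o(n)}$,

$$\mathrm{pr}(U_n\le\alpha_n,\ n^{1/2}<M\le\eta s_n)\le C\Delta_n\sum_{j\ge j_0}2^{j(k+1)}\exp(-c2^{j/2})+o(\Delta_n).\tag{S10}$$

*Step 3: one observation is large.* Two observations exceed $\eta s_n$ in absolute value with probability $O(\Delta_n^2)$. Therefore

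$$\mathrm{pr}(U_n\le\alpha_n,\ M>\eta s_n)=nH(\eta s_n)\,\mathrm{pr}(U_n\le\alpha_n\mid|X_n|>\eta s_n)+o(\Delta_n).$$

Under this conditioning, $X_n/s_n$ is independent of $Z_n$ and converges in distribution to a variable $\xi$ with $|\xi|\ge\eta$ and $\mathrm{pr}(\xi>x)=\tau(x/\eta)^{-k}$ for $x\ge\eta$. By Lemma 5, $-t^{-1}\log U_n$ converges in distribution to $\xi^+Z^+$, which has no atom at one. Since $nH(\eta s_n)\sim\eta^{-k}\Delta_n$,

$$\mathrm{pr}(U_n\le\alpha_n,\ M>\eta s_n)=\Delta_n\left[\tau E\{\min(Z^+,1/\eta)^k\}+o(1)\right].$$

Add the three steps and let $j_0\to\infty$. The series in (S10) tends to zero, the expectation tends to $c_k$, and $\tau\Delta_n\sim n\,\mathrm{pr}(X>s_n)$. ∎

### S5 Proof of Proposition 1

By symmetry it suffices to bound $e_n$. For the empirical likelihood, when the $g_i$ take both signs, $\ell(\theta)$ is the maximum of the concave function $f_\theta(b)=\sum_i\log\{1+bg_i(\theta)\}$ over its domain (Owen, 2001). The bounds (S2) and (S3) used only Lemma 1(a), so they remain valid.

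Put $b_0=n^{-1/2}e^{-t}$ and $b_1=K(t/n)^{1/2}$, with $K$ large and fixed. Outside an event of probability at most $Ce^{-t}$, the event of Lemma 3 holds with $b=b_1$, we have $W\ge n/2$ and, by Chebyshev's inequality, $\sup_I|S_n|\le1/b_0$. We work on this set. Since $x/(1+x)\le\psi(x)$, the maximizer $b^*$ of $f_\theta$ satisfies $|b^*|<b_1$ for all $\theta\in I$.

Fix $0<\rho<1$. Let $\mathcal B$ consist of zero and the $O(t)$ points $\pm\rho^jb_1$, $j\ge0$, of absolute value at least $\rho b_0$. If $|b^*|\le b_0$, then $\ell\le b^*S_n\le1$. Otherwise some $b\in\mathcal B$ has $\rho\le b/b^*\le1$, and concavity gives $f_\theta(b)\ge\rho\ell(\theta)$.

Let $\theta_b=-n^{-1/2}$ for $b>0$ and $\theta_b=0$ otherwise, and put $P_b=\prod_i\{1+bg_i(\theta_b)\}^+$. Monotonicity of $g_i$ gives $\exp\{f_\theta(b)\}\le P_b$ on $I$. Since $V\ge n^{1/2}$, (S3) yields

$$U_n^{-\rho}\le C(V/n^{1/2})\sum_{b\in\mathcal B}P_b.$$

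Write $\varphi=\{1+bg(D,\theta_b)\}^+$ and $\zeta=\min(X^2/n,|X|/n^{1/2})$. Uniformly in $b\in\mathcal B$,

$$E\varphi\le1+b_1n^{-1/2}+b_1^2E\{g^21(|g|>1/b_1)\}=1+o(t/n),$$

$$E(\varphi\zeta)\le C(n^{-1}+b_1n^{-1/2})\le Ct^{1/2}/n.$$

As $V/n^{1/2}\le1+\sum_i\zeta_i$, independence gives $E(P_bV/n^{1/2})\le e^{o(t)}$. By Markov's inequality, $\mathrm{pr}(U_n\le e^{-t})\le Ce^{-t}+\exp\{-\rho t+o(t)\}$. Let $\rho\to1$. ∎

### S6 Proof of Theorem 4

*Part (i).* Finite variance gives $\delta_n=\sup\{x^2H(x):x\ge n^{1/2}/2\}\to0$, and $\mathrm{pr}(M>tn^{1/2})\le\delta_n/t^2$. Apply Lemma 4 with $u=n^{1/2}$, and (S4) with $u=2^{-j}tn^{1/2}\ge n^{1/2}$ and $u'=u/2$. Since $nH(u')\le4^{j+1}\delta_n/t^2$ and $2^j\le t$,

$$e_n(\alpha_n)\le\frac{C\delta_n}{t^2}\Big\{1+\sum_{j\ge0}4^j\exp(-c2^{j/2})\Big\}+C\exp(-ct^{1/2})+Ce^{-cn}=o(t^{-2}).$$

The upper credible bound is symmetric.

*Part (ii).* Choose increasing, sufficiently large $n_j$ with $\sum_j\varepsilon_{n_j}^{1/2}\le1/8$, and let $t_j=\log(1/\alpha_{n_j})$. In Example 1 take $x_j=2t_jn_j^{1/2}$ and $f_j=\varepsilon_{n_j}^{1/2}/x_j^2$. By (2) and (S6), for large $j$,

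$$e_{n_j}(\alpha_{n_j})\ge cn_jf_j=c\,\varepsilon_{n_j}^{1/2}/(4t_j^2)\ge\varepsilon_{n_j}/t_j^2.$$

*Part (iii).* Choose increasing, sufficiently large $n_j$ such that $b_j=\min(\omega_{n_j}^{1/2},\log n_j)$ satisfies $\sum_j1/b_j\le1/8$. Take $x_j=n_j^{1/2}/b_j$ and $f_j=b_j/n_j$, so that $f_jx_j^2=1/b_j$.

At $\theta=1/2$ and $n=n_j$, (2) gives $G_n\ge x_j/2$ with probability at least $1-e^{-b_j}$, while finite variance gives $G_n=o_p(n^{1/2})$. Theorem 1 applies with $k=2$. With probability tending to one, $\ell(1/2)\le2b_jn_j^{1/2}\le\omega_{n_j}n_j^{1/2}$, $\hat\theta_n\le1/4$ and $L_n(\hat\theta_n)=1$. ∎

### S7 Proof of Theorem 5

If $\lambda$ minimizes $\sum_i\exp(\lambda^{\mathrm T}g_i)$, then $p_i\propto\exp(\lambda^{\mathrm T}g_i)$. The minimum is at most $n$, so $\ell\le-\lambda^{\mathrm T}S_n$ as in (S1). Fix $D_n$ at any sequence of values with $\|g_n(\theta_0)\|\ge tn^{1/2}$ and $F(D_n)\le r_n$.

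We first bound the likelihood at $\theta_0$. Let $v=g_n/\|g_n\|$, $T=n^{-1/2}S_{n-1}(\theta_0)$ and $u^*=-\Omega^{-1}T$. Uniformly for bounded $u$,

$$\sum_{i<n}\{\exp(n^{-1/2}u^{\mathrm T}g_i)-1\}=u^{\mathrm T}T+u^{\mathrm T}\Omega u/2+o_p(1).$$

By the central limit theorem, the event $v^{\mathrm T}u^*<-(m+3)$ has probability bounded below for large $n$, uniformly over unit vectors $v$. On this event, $\exp(n^{-1/2}u^{\mathrm T}g_n)\le e^{-(m+2)t}$ throughout the unit ball around $u^*$.

By convexity, outside a further event of vanishing probability, the full sum of exponentials has its minimizer in that ball, and its minimum is $n+O_p(1)$. Hence $np_n\le2e^{-(m+2)t}$. The arithmetic–geometric mean inequality gives $\prod_{i<n}np_i\le e$, so

$$L_n(\theta_0)\le Ce^{-(m+2)t}.\tag{S11}$$

We next bound the normalizing constant. Since $F(D_n)=o(n)$, we have $n^{-1}S_n(\theta_0)\to0$ and $n^{-1}\partial_\theta S_n\to E(\partial_\theta g)$ uniformly on $\Theta'$, in probability. With probability tending to one, $\theta\mapsto\theta-\Gamma^{-1}S_n(\theta)/n$ is therefore a contraction of any sufficiently small fixed ball around $\theta_0$ into itself. Thus $S_n$ has a root $\tilde\theta=\theta_0+o_p(1)$, and $\|S_n(\theta)\|=O_p(1)$ uniformly for $\|\theta-\tilde\theta\|\le1/n$.

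Because $g(D,\theta_0)$ is centred with nonsingular variance, $E[\min\{(z^{\mathrm T}g)^+,1\}^2]$ is bounded away from zero over unit vectors $z$ and $\theta$ near $\theta_0$. The uniform law of large numbers and $e^x\ge1+x+(x^+)^2/2$ then give, with probability tending to one,

$$\sum_i\exp(\lambda^{\mathrm T}g_i)\ge n-\|\lambda\|\,\|S_n\|+cn\|\lambda\|^2$$

for all $\lambda$ and all such $\theta$. A minimizer exists and has norm at most $\|S_n\|/(cn)$. Consequently $\ell\le\|S_n\|^2/(cn)=o_p(1)$ on $\|\theta-\tilde\theta\|\le1/n$, and $\int L_np\ge cn^{-m}$ with probability tending to one.

When this and (S11) hold, the set on which the posterior density is no greater than at $\theta_0$ has posterior probability at most

$$\frac{\mathrm{vol}(\Theta)\,p(\theta_0)L_n(\theta_0)}{\int L_np}\le Cn^me^{-(m+2)t}\le e^{-t}$$

for large $n$, since $t\ge\log n$. The conditional probability that $\theta_0\notin\mathcal C_n(\alpha_n)$ is thus bounded away from zero, uniformly over the permitted values of $D_n$. Finally, $n\,\mathrm{pr}\{\|g(D,\theta_0)\|\ge tn^{1/2}\}\to0$, so exchangeability and Bonferroni's inequality complete the proof. ∎
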